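# Exact Worst-Case Rates for Sliced Inverse Regression With High-Dimensional Covariates and Finitely Many Moments

Claude

*Autonomous unpublished manuscript*

Sliced inverse regression (SIR) estimates $\operatorname{cov}\{E(x|y)\}$ from $n$ observations on $p$ covariates by cutting the sample into $H$ slices of $c=n/H\ge2$ points. We determine its worst-case error when linear combinations of the covariates have $q\ge2$ bounded moments and the inverse regression curve satisfies a quadratic variation condition. For $2\le p\le n$, the expected error in operator norm has exact order $\sqrt{p/n}+H^{2/q}(c+p)/n$. In Frobenius norm the term $p\sqrt H/n$ is added. Slices of $p$ points attain the minimax rate $(p/n)^{\min(1/2,\,1-2/q)}$ in both norms. Suppose further that $q>2$, $p=o(n)$, and the central dimension-reduction subspace is identified by SIR, with fixed dimension and nonvanishing signal. Then SIR is consistent for this subspace if $H\to\infty$ and $pH^{2/q}/n\to0$. It can be asymptotically orthogonal to the subspace if $pH^{2/q}/n\to\infty$. The same transition occurs in a linear model with multivariate $t$ covariates, with $q$ replaced by the degrees of freedom $\nu>4$.

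KEY WORDS: Central dimension-reduction subspace; Heavy tails; Minimax rate; Number of slices; Phase transition; Sliced inverse regression.

## 1. INTRODUCTION

Let $y$ be a real response and $x$ a vector of $p$ covariates. Dimension reduction looks for vectors $\beta_1,\dots,\beta_K$ such that

$$y\perp\!\!\!\perp x\mid(\beta_1^Tx,\dots,\beta_K^Tx).\tag{1}$$

The smallest subspace spanned by such vectors, when it exists, is the *central dimension-reduction* (CDR) *space* (Cook 1998). Sliced inverse regression (Li 1991) recovers it from an estimate of $\Psi=\operatorname{cov}\{E(x|y)\}$. For fixed $p$, Hsing and Carroll (1992) and Zhu and Ng (1995) proved root-$n$ consistency for a wide range of slice sizes.

Zhu, Miao, and Peng (2006) let $p$ diverge. They assumed a fixed slice size $c$, bounded $l$th moments of the coordinates, and an inverse regression curve with total variation of order $r<1/4$ and controlled tails. Their main theorem bounds the Frobenius error by $O_P(pn^{-1/2})$ when $p=o(n^{\min\{1/2,\,1-2/l-2r\}})$. They left open the case of larger $p$, and the case where $c\to\infty$ and $c/n\to0$.

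Later work reached $p=o(n)$ with light tails. For sub-Gaussian covariates and a sliced-stable curve, Lin, Zhao, and Liu (2018) bounded the operator norm error of the between-slice covariance matrix by $O_P(H^{-\vartheta}+H^2p/n+H\sqrt{p/n})$, where $H$ is the number of slices and $\vartheta$ measures stability. No choice of $H$ reduces this bound to $\sqrt{p/n}$. They also showed that $p/n\to0$ is necessary in Gaussian single-index models. Minimax theory for the CDR space under light-tailed designs is due to Lin, Li, Huang, and Liu (2021) and Huang, Tian, and Lin (2023).

Other authors have changed the target matrix. Chen, Zhang, and Zhou (2022) used a Kendall's tau matrix for elliptical covariates. Wang, Yu, and Zhu (2021) obtained the rate $\sqrt{\max(p,\log n)/n}$ for cumulative slicing, and described the choice of $H$ for SIR as an open problem. Liu, Zhang, and Li (2026) obtained $\sqrt{p/n}$ for other slicing-free matrices with sub-Gaussian covariates.

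In this article we keep the estimate of Zhu, Miao, and Peng and find how its error depends jointly on $n$, $p$, $c$, and the number $q$ of moments. Under the moment and variation conditions of Section 3, with $2\le p\le n$, the worst-case expected operator norm error has exact order

$$\sqrt{p/n}+H^{2/q}(c+p)/n .$$

We know of no earlier result that gives the sharp dependence on $H$ under finitely many moments. Under the same conditions, the choice $c=p$ is minimax rate optimal for every $q\ge2$. With four moments it gives a Frobenius error of order $\sqrt{p/n}$, in place of $p/\sqrt n$. For a CDR space of fixed dimension and nonvanishing signal, with $q>2$ and $H\to\infty$, the boundary between uniform success and possible complete failure is $pH^{2/q}\asymp n$.

For $q>4$ we use the covariance inequality of Abdalla and Zhivotovskiy (2024), which extends work of Tikhomirov (2018). It concerns iid vectors. Slice means are not iid, and their conditional moments given the responses need not be bounded. Our main step is to condition on a sparse set of order statistics. This makes the slices independent and changes their average distribution only through a density with high moments. Conditioning on slice boundaries was used earlier by Lin, Zhao, and Liu (2018).

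The rest of the article proceeds as follows. Section 2 describes the estimate, Section 3 gives the rates, and Section 4 treats the CDR space. Section 5 contains two examples. The proofs are in the Appendix.

## 2. A BRIEF DESCRIPTION OF THE SLICING ESTIMATE

Write $\Sigma=\operatorname{cov}(x)$, $m(y)=E(x|y)$, $\Psi=\operatorname{cov}\{m(y)\}$, and $\Lambda=\Sigma-\Psi$. Under the linearity condition of Li (1991), the column space of $\Sigma^{-1}\Psi$ lies in the CDR space. The coverage condition says that the two spaces are equal. Section 3 needs neither these conditions nor model (1).

Let $(y_i,x_i)$, $i=1,\dots,n$, be iid, with $n=cH$ and $c\ge2$. Sort the sample by the response, breaking ties at random. Let $(y_{hj},x_{hj})$ be the observation of rank $c(h-1)+j$, and let $\bar x_h$ be the mean of slice $h$. With $\hat\Sigma$ the sample covariance matrix (divisor $n$), define

$$\hat\Lambda=\frac1{H(c-1)}\sum_{h=1}^H\sum_{j=1}^c(x_{hj}-\bar x_h)(x_{hj}-\bar x_h)^T,\qquad \hat\Psi=\hat\Sigma-\hat\Lambda.\tag{2}$$

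Let $D_n$ be the matrix obtained from $\hat\Lambda$ by replacing each $x_{hj}$ with $m(y_{hj})$. It measures the bias caused by slicing.

The between-slice covariance matrix used by Li (1991) equals $(1-1/c)\hat\Psi+\hat\Sigma/c$. It therefore has the same ordered eigenvectors relative to $\hat\Sigma$ as $\hat\Psi$, and the results of Section 4 apply to both forms of SIR.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. For a random variable or vector, $\|Z\|_s=(E|Z|^s)^{1/s}$. For a random matrix, $\|Z\|_s=(E\|Z\|_F^s)^{1/s}$. Unless stated otherwise, $C$ and the constants implicit in $\asymp$, $\lesssim$, and $\gtrsim$ depend only on $q$.

## 3. CONVERGENCE RATES WITH LARGE $p$

Fix $q\ge2$, and put

$$\gamma=\max(2/q,1/2),\qquad \rho=\|x-Ex\|_q,\qquad \rho_m=\|m(y)-Ex\|_q .$$

For numbers $L>0$ and $d\ge1$, consider the following conditions.

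(A) $\rho^2\le L^2d$.

(B) There is a nondecreasing function $M$ with $\|M(y)\|_{q/2}\le L^2$ such that $|m(t)-m(t')|^2\le|M(t)-M(t')|$ for all $t,t'$.

(C) There is a positive semidefinite matrix $\Gamma$ with $\|\Gamma\|_{\rm op}\le L^2$ and $\operatorname{tr}\Gamma\le L^2d$ such that $\|v^T(x-Ex)\|_q^2\le v^T\Gamma v$ for all $v$.

Condition (C) implies (A), by Minkowski's inequality. Define

$$\mathcal E_{\rm op}=\sqrt{\frac dn}+H^{2/q}\,\frac{c+d}n,\qquad \mathcal E_F=\mathcal E_{\rm op}+\frac{d\sqrt H}n .\tag{3}$$

**Theorem 1.** Let $q\ge2$, $c\ge2$, and $n=cH$, with $p$ arbitrary.

(a) If $\rho<\infty$, then
$$\|\hat\Psi-\Psi+D_n\|_{q/2}\le \frac Cn\left\{\rho_m^2n^\gamma+(\rho_m\rho\sqrt c+\rho^2)H^\gamma\right\}.$$

(b) Under (A) and (B), $E\|\hat\Psi-\Psi\|_F\le CL^2\mathcal E_F$.

(c) Under (B) and (C), $E\|\hat\Psi-\Psi\|_{\rm op}\le CL^2\mathcal E_{\rm op}$.

*Remark 1.* Bounded $q$th moments of the coordinates give (A) with $d=p$. Bounded $q$th moments of all unit linear combinations give (C) with $d=p$. Condition (B) allows jumps and unbounded curves. It holds with $M=2M_0|M_0|$ whenever $|m(t)-m(t')|\le|M_0(t)-M_0(t')|$ for a nondecreasing $M_0$ with $2\|M_0(y)\|_q^2\le L^2$. With bounded $L$ it keeps $\rho_m$ bounded. This is natural when $\Psi$ has fixed rank $K$, because (C) then gives $\rho_m\le L\sqrt K$.

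*Remark 2.* Only the effective dimension $d$ enters the bounds, so $p$ may exceed $n$. For $q>2$, bounded $L$, and $c\asymp d$, both errors tend to 0 as soon as $d=o(n)$.

Part (a) assumes no smoothness. It gives the following strengthening of the theorem of Zhu, Miao, and Peng under their own conditions.

**Corollary 1.** Assume conditions (A)–(D) of Zhu, Miao, and Peng (2006, thm. 1), with their exponents $l$ and $r$. Let $c=O(n^{1/2-2r})$, with no restriction on $p$. Then $\|\hat\Psi-\Psi\|_F$ and $\|\hat\Lambda-\Lambda\|_F$ are $O_P(pn^{-1/2})$, and are $o(pn^{-1/2+2/l}\log n)$ almost surely.

Those conditions force $l>8$, so the almost sure rate is polynomially faster than their $pn^{-1/4}\log n$.

We next show that every term in (3) is needed. Let $\mathcal P$ be the class of distributions satisfying (B) and (C) with $L=20\sqrt q$, $\Gamma=L^2I_p$, and $d=p$. Any other value of $L$ is obtained by rescaling $x$.

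**Theorem 2.** Let $q\ge2$ and $2\le p\le n$.

(a) For every $c\ge2$ with $n=cH$,
$$\sup_{\mathcal P}E\|\hat\Psi-\Psi\|_{\rm op}\asymp\mathcal E_{\rm op},\qquad \sup_{\mathcal P}E\|\hat\Psi-\Psi\|_F\asymp\mathcal E_F .$$

(b) In either norm, with the infimum taken over all estimators,
$$\inf_{\tilde\Psi}\sup_{\mathcal P}E\|\tilde\Psi-\Psi\|\asymp(p/n)^{\min(1/2,\,1-2/q)} .$$
This order is attained by $\hat\Psi$ with $c=p$, computed from the first $p\lfloor n/p\rfloor$ observations of the unsorted sample.

*Remark 3.* Let $q>2$. Theorem 2 shows that $\hat\Psi$ is consistent in expected operator norm, uniformly over $\mathcal P$, if and only if $H\to\infty$ and $pH^{2/q}=o(n)$. For fixed $c$ this means $p=o(n^{1-2/q})$. In Frobenius norm the condition for fixed $c$ is $p=o(n^{\min(1/2,\,1-2/q)})$. The barrier $p\asymp\sqrt n$ is thus a consequence of small slices, and it disappears when $c=p$. This concerns $\hat\Psi$ only: the sample second-moment matrix cancels in $\hat\Sigma-\hat\Lambda$ but remains in $\hat\Lambda$.

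*Remark 4.* Theorem 2 also identifies all rate-optimal numbers of slices. In operator norm they are

$$H\asymp n/p\quad(2<q\le4),\qquad (n/p)^{q/(2q-4)}\lesssim H\lesssim(n/p)^{q/4}\quad(q\ge4).$$

In Frobenius norm with $q\ge4$, the upper limit becomes $n/p$. The choice $c=p$ requires no knowledge of $q$.

## 4. ESTIMATION OF THE CDR SPACE

SIR is affine equivariant, so we measure its error in the scale where $\Sigma=I_p$. The statistician is not assumed to know $\Sigma$. Suppose that $\Psi$ has rank $K$, and let $\Pi$ be the orthogonal projection onto its column space. Under linearity and coverage this is the CDR space. Let $\hat\Pi$ be the orthogonal projection onto the span of the $K$ leading eigenvectors of $\hat\Sigma^{-1}\hat\Psi$. The distribution may vary with $n$, subject to the following condition.

(D) $\Sigma=I_p$; conditions (B) and (C) hold with $\Gamma=L^2I_p$; and the nonzero eigenvalues of $\Psi$ are at least $\lambda>0$. The numbers $q$, $L$, $K$, and $\lambda$ are fixed.

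**Theorem 3.** Let $q>2$ and $2\le p=o(n)$.

(a) Under (D), if $H\to\infty$ and $pH^{2/q}/n\to0$, then $\|\hat\Pi-\Pi\|_F\to0$ in probability. If also $q\ge4$, then $\|\hat\Pi-\Pi\|_F=O_P(\sqrt{p/n})$.

(b) Suppose that $pH^{2/q}/n\to\infty$. There are models (1) satisfying linearity, coverage, and (D), with $K=1$, $L=20\sqrt q$, and $\lambda=1/5$, for which $\|\hat\Pi-\Pi\|_F^2\to2$ in probability. That is, the estimated direction is asymptotically orthogonal to the true one.

*Remark 5.* For $q\ge4$, SIR has the rate $\sqrt{p/n}$ throughout the region in (a). Beyond that region, one slice can consist entirely of observations with unusually large covariates, and that slice creates a spurious leading eigenvector. We do not treat the critical case $pH^{2/q}\asymp n$ or a vanishing signal $\lambda\to0$.

## 5. TWO EXAMPLES

The first example supplies the distributions for Theorem 3(b) and for two of the lower bounds in Theorem 2. Below, $e_1$ is the first coordinate vector.

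*Example 1.* Let $0<\pi\le1/4$ and $1\le a\le\pi^{-1/q}$. Take $y$ uniform on $(0,1)$, a random sign $\sigma$, and $g\sim N(0,I_{p-1})$, all independent. Put

$$J=1(y>1-\pi),\qquad X_0=1(y>1/2)+4aJ+\sigma,\qquad R=\frac{1+\pi^{-1/q}J}{\|1+\pi^{-1/q}J\|_2}.$$

Let $x_1$ be $X_0$ standardized to mean 0 and variance 1, and let $x=(x_1,Rg^T)^T$. Then $\Sigma=I_p$. Because $J=1(X_0>3)$ is a function of $x_1$, model (1) and the linearity condition hold with $\beta_1=e_1$.

The variance of $X_0-\sigma$ lies in $[1/4,21]$. Hence $\Psi=\lambda_1e_1e_1^T$ with $1/5\le\lambda_1\le21/22$. Moreover, $\|x_1\|_q\le12$, $\|R\|_q\le2$, and $m(y)=m_1(y)e_1$ with $m_1$ nondecreasing. By Remark 1, the distribution belongs to $\mathcal P$. Note also that $R^2\ge\pi^{-2/q}/4$ when $J=1$.

*Example 2.* Fix $\nu>4$. Let $x$ have the standardized multivariate $t_\nu$ distribution, that is, $x=Rg$ with $g\sim N(0,I_p)$ and an independent $R=\{(\nu-2)/\chi^2_\nu\}^{1/2}$. Let

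$$y=x_1+e,\qquad e\sim N(0,1)\text{ independent of }(R,g).$$

The transition occurs in this ordinary linear model.

**Theorem 4.** In Example 2, let $2\le p=o(n)$. If $H\to\infty$ and $pH^{2/\nu}/n\to0$, then $\|\hat\Pi-\Pi\|_F=O_P(\sqrt{p/n})$. If $pH^{2/\nu}/n\to\infty$, then $\|\hat\Pi-\Pi\|_F^2\to2$ in probability.

For instance, with $\nu=5$ and slices of fixed size, SIR breaks down at $p\asymp n^{3/5}$. With slices of $p$ points it is consistent for every $p=o(n)$.

## APPENDIX: PROOFS OF THEOREMS

### A.1 Notation

The estimates are translation invariant, so assume that $Ex=0$. Let $F$ be the distribution function of $y$, and put $u_i=F(y_i-)+V_i\{F(y_i)-F(y_i-)\}$, with independent uniform variables $V_i$. The $u_i$ are iid uniform, $y_i$ is almost surely a function of $u_i$, and sorting by $u_i$ gives our slices.

Put $m_i=m(y_i)$ and $\varepsilon_i=x_i-m_i$. Write $E_u$ for expectation given $u_1,\dots,u_n$. Under $E_u$ the $\varepsilon_{hj}$ are independent with mean 0. We often use the counting identity

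$$\frac1H\sum_h\frac1c\sum_jEf(u_{hj},\varepsilon_{hj})=Ef(u,\varepsilon).\tag{A.1}$$

Expanding (2) gives

$$\hat\Psi=\frac1{n(c-1)}\sum_h\sum_{j\ne l}x_{hj}x_{hl}^T-\bar x\bar x^T.\tag{A.2}$$

Let $\tilde m_{hj}=(c-1)^{-1}\sum_{l\ne j}m_{hl}$. Substituting $x=m+\varepsilon$, in the manner of Zhu, Miao, and Peng, we obtain

$$\hat\Psi-\Psi+D_n=T_0+T_1+T_1^T+T_2-\bar x\bar x^T,\tag{A.3}$$

where

$$T_0=\frac1n\sum_im_im_i^T-\Psi,\quad T_1=\frac1n\sum_{h,j}\tilde m_{hj}\varepsilon_{hj}^T,\quad T_2=\frac1{n(c-1)}\sum_h\sum_{j\ne l}\varepsilon_{hj}\varepsilon_{hl}^T .$$

We decouple $T_2$ by the standard selector argument (Vershynin 2018, sec. 6.1). For $\delta_1,\dots,\delta_c\in\{0,1\}$, put

$$\xi_h=c^{-1/2}\sum_j\delta_j\varepsilon_{hj},\qquad \eta_h=c^{-1/2}\sum_j(1-\delta_j)\varepsilon_{hj},\qquad \zeta_h=(\xi_h^T,\eta_h^T)^T.$$

Averaging uniformly over $\delta$ gives

$$T_2=\frac{4c}{n(c-1)}\operatorname{Ave}_\delta\sum_h\xi_h\eta_h^T .\tag{A.4}$$

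It therefore suffices to bound $\sum_h\xi_h\eta_h^T$ for each fixed $\delta$. Under $E_u$ its terms are independent with mean 0.

### A.2 Lemmas

**Lemma A.1** (Marcinkiewicz–Zygmund). Let $Z_1,\dots,Z_N$ be independent, centered vectors in a Euclidean space, and let $s\ge1$. Then $E|\sum Z_i|^s$ and $E(\sum|Z_i|^2)^{s/2}$ are comparable, with constants depending only on $s$. In particular,

$$E\Big|\sum_iZ_i\Big|^s\le C_sN^{\max(s/2-1,0)}\sum_iE|Z_i|^s .$$

This follows from symmetrization and the Khintchine–Kahane inequality (Ledoux and Talagrand 1991, chaps. 4 and 6). For $s\ge2$ and any fixed matrix $V$, it gives

$$E_u|V^T\xi_h|^s+E_u|V^T\eta_h|^s\le\frac{C_s}c\sum_jE_u|V^T\varepsilon_{hj}|^s.\tag{A.5}$$

**Lemma A.2** (Abdalla and Zhivotovskiy 2024, thm. 2). Let $Y_1,\dots,Y_N$ be iid centered vectors with covariance $S$. Suppose that $\|v^TY_1\|_s\le\kappa\|v^TY_1\|_2$ for all $v$, where $s>4$. Put $t_N=(N\operatorname{tr}S\,\|S\|_{\rm op})^{1/4}$ and $X_i=Y_i1(|Y_i|\le t_N)$. There are constants $C_0,C_1$, depending only on $s$ and $\kappa$, such that if $N\ge C_0\operatorname{tr}S/\|S\|_{\rm op}$, then

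$$E\Big\|\sum_i(X_iX_i^T-EX_iX_i^T)\Big\|_{\rm op}\le C_1t_N^2 .$$

**Lemma A.3.** Let $\zeta_h=(\xi_h^T,\eta_h^T)^T$ be at most $H$ independent random vectors with $E\xi_h\eta_h^T=0$. Suppose that, for some $s>4$ and some nonzero positive semidefinite $G$,

$$H^{-1}\sum_hE|v^T\zeta_h|^s\le(v^TGv)^{s/2}\quad\text{for all }v.$$

Then for every $\tau>0$,

$$E\Big\|\sum_h\xi_h\eta_h^T\Big\|_{\rm op}\le C_s\Big\{(H\operatorname{tr}G\,\|G\|_{\rm op})^{1/2}+\operatorname{tr}G+\tau^2+\sum_hE|\zeta_h|^21(|\zeta_h|>\tau)\Big\}.$$

*Proof.* Take $C_0$ from Lemma A.2 with $\kappa=1+\sqrt s$, and set

$$N=\left\lceil H+(2C_0+16)\frac{\operatorname{tr}G}{\|G\|_{\rm op}}+\frac{16\tau^4}{\operatorname{tr}G\,\|G\|_{\rm op}}\right\rceil .$$

Append zero vectors so that there are $N$ vectors $\zeta_h$.

We first pass to an iid sample, by a variant of Le Cam's Poissonization argument. Draw $N$ independent uniform labels from $\{1,\dots,N\}$. Let $\zeta_i^*$ be a fresh copy of the vector bearing the $i$th label. The $\zeta_i^*$ are iid.

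Given the labels, the matrices $\xi_i^*\eta_i^{*T}$ are independent and centered. Deleting repeated labels therefore cannot increase the expected norm of their sum. Each label appears with probability $1-(1-1/N)^N\ge1/2$. Jensen's inequality over the labels now gives

$$E\Big\|\sum_h\xi_h\eta_h^T\Big\|_{\rm op}\le2E\Big\|\sum_i\xi_i^*\eta_i^{*T}\Big\|_{\rm op}\le2E\Big\|\sum_i(\zeta_i^*\zeta_i^{*T}-E\zeta_i^*\zeta_i^{*T})\Big\|_{\rm op}.$$

The second inequality holds because the middle matrix is a block of the last one.

Let $G=\sum_k\alpha_kf_kf_k^T$ be a spectral decomposition. Using independent random signs, put

$$z_i=\sum_k\sigma_{ik}\sqrt{\alpha_k}f_k,\qquad Y_i=\sigma_i\zeta_i^*+z_i.$$

Then $|z_i|^2=\operatorname{tr}G$ and $E(Y_iY_i^T|\zeta_i^*)=\zeta_i^*\zeta_i^{*T}+G$. By Jensen's inequality, it suffices to bound $E\|\sum_i(Y_iY_i^T-S)\|_{\rm op}$, where $S=\operatorname{cov}(Y_1)$.

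Because $N\ge H$, we have $\|v^T\zeta_1^*\|_s\le(v^TGv)^{1/2}$. Hence $G\preceq S\preceq2G$. By Khintchine's inequality, $\|v^TY_1\|_s\le(1+\sqrt s)\|v^TY_1\|_2$. Lemma A.2 thus bounds the contribution of the terms with $|Y_i|\le t_N$ by

$$C_1t_N^2\le C_s\{(H\operatorname{tr}G\,\|G\|_{\rm op})^{1/2}+\operatorname{tr}G+\tau^2\}.$$

The choice of $N$ also gives $t_N\ge2\max(\tau,\sqrt{\operatorname{tr}G})$. So $|Y_i|>t_N$ implies both $|\zeta_i^*|>\tau$ and $|Y_i|\le2|\zeta_i^*|$. The remaining terms therefore contribute at most

$$2NE|Y_1|^21(|Y_1|>t_N)\le8\sum_hE|\zeta_h|^21(|\zeta_h|>\tau).\qquad\square$$

The next lemma is the main step.

**Lemma A.4.** Assume (C) with $q>4$. Suppose that, for some $\nu\ge q$ and $b>0$,

$$\Pr(|\varepsilon|>tL\sqrt d)\le bt^{-\nu}\quad\text{for all }t>0.$$

Then, with $C$ depending only on $q$, $\nu$, and $b$,

$$E\|T_2\|_{\rm op}\le CL^2(\sqrt{dH}+dH^{2/\nu})/n.$$

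By Markov's inequality, the tail assumption always holds with $\nu=q$ and $b=2^q$.

*Proof.* Fix $\delta$ in (A.4), and put $\tau=L\sqrt d\,H^{1/\nu}$.

*Step 1. Large slices.* We show that

$$\Delta:=\sum_hE|\zeta_h|^21(|\zeta_h|>\tau)\le C\tau^2.\tag{A.6}$$

Split each $\varepsilon_i$ into $\varepsilon_i1(|\varepsilon_i|\le\tau)$ and $\varepsilon_i1(|\varepsilon_i|>\tau)$, and center both parts under $E_u$. This splits $\zeta_h$ as $\zeta_h'+\zeta_h''$. Considering which part is longer gives

$$|\zeta_h|^21(|\zeta_h|>\tau)\le4|\zeta_h''|^2+4(\tau/2)^{2-2\nu}|\zeta_h'|^{2\nu}.$$

Apply (A.5) to each part, and then use (A.1). This yields

$$\Delta\le CH\left\{E|\varepsilon|^21(|\varepsilon|>\tau)+\tau^{2-2\nu}E|\varepsilon|^{2\nu}1(|\varepsilon|\le\tau)\right\}.$$

Integrating the tail bound shows that the right side is at most $CH\tau^2(L\sqrt d/\tau)^\nu=C\tau^2$.

*Step 2. Conditioning.* Fix an integer $k>q/(q-4)$, so that $k\ge2$ and $s=q(1-1/k)>4$. At most $k$ slices have an index outside the range $2\le h\le H-k+1$. Each of these contributes at most $E|\zeta_h|^2\le\tau^2+\Delta$ to the expected norm.

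Divide the remaining indices into residue classes modulo $k$, and let $\mathcal H$ be a nonempty class. For $h\in\mathcal H$, consider the open interval between order statistics

$$I_h=\big(u_{((h-1)c)},\,u_{((h-1+k)c)}\big),$$

and let $\ell_h$ be its length. These intervals are disjoint. Each contains $kc-1$ sample points, and the first $c$ of these form slice $h$.

Let $\mathcal G$ be the $\sigma$-field generated by the endpoints. We use the Markov property of order statistics. Given $\mathcal G$, the observations in different intervals are independent. Those in $I_h$ are distributed as an ordered sample of $kc-1$ iid draws of $(u,\varepsilon)$ conditioned on $u\in I_h$. Thus, given $\mathcal G$, the $\zeta_h$ with $h\in\mathcal H$ are independent, and $E(\xi_h\eta_h^T|\mathcal G)=0$.

*Step 3. Conditional moments.* For $v\in\mathbb R^p$, let $\phi_v(t)=E(|v^T\varepsilon|^s\mid u=t)$. In (A.5), enlarge the sum over slice $h$ to all points of $I_h$. This gives

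$$E(|v^T\xi_h|^s+|v^T\eta_h|^s\mid\mathcal G)\le \frac{Ck}{\ell_h}\int_{I_h}\phi_v(t)\,dt .$$

Apply Hölder's inequality on $(0,1)$ with the conjugate exponents $k$ and $q/s$. Since $\|v^T\varepsilon\|_q^2\le4v^T\Gamma v$, we obtain

$$\frac1H\sum_{h\in\mathcal H}\frac1{\ell_h}\int_{I_h}\phi_v\le W\|v^T\varepsilon\|_q^s\le W(4v^T\Gamma v)^{s/2},\qquad W^k=H^{-k}\sum_{h\in\mathcal H}\ell_h^{1-k}.$$

The factor $W$ does not depend on $v$. The length $\ell_h$ has the $\mathrm{Beta}(kc,n+1-kc)$ distribution, so

$$E\ell_h^{1-k}=\prod_{i=1}^{k-1}\frac{n+1-i}{kc-i}\le(n/c)^{k-1}=H^{k-1}.$$

Consequently $EW^k\le1$, and hence $EW^{2/s}\le1$.

*Step 4. Conclusion.* Given $\mathcal G$, Lemma A.3 applies with $G=CW^{2/s}\operatorname{diag}(\Gamma,\Gamma)$. (If $\Gamma=0$, there is nothing to prove.) Taking expectations and using (A.6), we get

$$E\Big\|\sum_{h\in\mathcal H}\xi_h\eta_h^T\Big\|_{\rm op}\le C(L^2\sqrt{dH}+L^2d+\tau^2).$$

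Sum over the classes and use (A.4). $\square$

**Lemma A.5.** Under (D) with $q>2$ and $p=o(n)$, $\lambda_{\min}(\hat\Sigma)\ge1-o_P(1)$.

*Proof.* Let $\lambda_*=\lambda_{\min}(n^{-1}\sum x_ix_i^T)$. Theorem 1.5 of Srivastava and Vershynin (2013) applies to isotropic vectors whose unit linear combinations have $q$th moments at most $L^q$, $q>2$. It states that $E\lambda_*\ge1-t$ whenever $n\ge C(q,L,t)p$, for each $t>0$. Also $\lambda_*\le n^{-1}\sum x_{i1}^2$, and the right side tends to 1 in mean by Lemma A.1. Hence $E(1-\lambda_*)_+\to0$. Finally, $E|\bar x|^2=p/n\to0$. $\square$

**Lemma A.6.** Assume (D) with $q>2$ and $K=1$. Let $2\le p=o(n)$ and $H\to\infty$. Suppose that:

1. $x=(x_1,Rg^T)^T$, where $R>0$ and $g\sim N(0,I_{p-1})$ is independent of $(y,x_1,R)$.
2. Either $x_1$ is uniformly bounded, or $x_1$ and $R$ have uniformly bounded fourth moments.
3. $\lambda_1=\Psi_{11}$ is bounded away from 1.
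4. $p/(n\kappa_n)\to\infty$ in probability, where $\kappa_n=c^{-1}\sum_jR_{Hj}^{-2}$.

Then $\|\hat\Pi-\Pi\|_F^2\to2$ in probability.

*Proof.* Condition on everything except the $g_i$. Put

$$\alpha_j=R_{Hj}^{-1}/\sqrt{c\kappa_n},\qquad g_*=\sum_j\alpha_jg_{Hj},\qquad v=(0,g_*^T/|g_*|)^T.$$

Since $\sum\alpha_j^2=1$, the vector $g_*$ is standard normal. It is independent of the residuals $g_{Hj}-\alpha_jg_*$ and of the $g_{hj}$ with $h<H$. Therefore

$$v^Tx_{hj}=1(h=H)\frac{|g_*|}{\sqrt{c\kappa_n}}+z_{hj},$$

where $z_{hj}$ has conditional second moment at most $R_{hj}^2$. As $ER^2=1$, we have $n^{-1}\sum z_{hj}^2=O_P(1)$.

The first term is constant within each slice, so $v^T\hat\Lambda v\le2n^{-1}\sum z_{hj}^2=O_P(1)$. In contrast,

$$v^T\hat\Sigma v\ge\frac{|g_*|^2}{2n\kappa_n}-\frac1n\sum z_{hj}^2-|\bar x|^2\to\infty$$

in probability. The largest eigenvalue $\hat\theta$ of $\hat\Sigma^{-1}\hat\Psi$ lies between $1-v^T\hat\Lambda v/v^T\hat\Sigma v$ and 1. Hence $\hat\theta\to1$ in probability.

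We next show that $|\hat\Sigma e_1-e_1|$ and $|\hat\Psi e_1-\lambda_1e_1|$ tend to 0 in probability. For the first coordinates, apply Lemma A.1 and Theorem 1(b) to $(y,x_1)$. (The proof of Theorem 1 does not use the present lemma.)

By (A.2), the other coordinates have the form $n^{-1}\sum_iw_iR_ig_i$. For $\hat\Sigma$, $w_i=x_{i1}-\bar x_{\cdot1}$, where $\bar x_{\cdot 1}$ is the sample mean of $x_1$. For $\hat\Psi$, replace $x_{i1}$ by the average of $x_1$ over the other members of its slice. The conditional mean square is $(p-1)n^{-2}\sum w_i^2R_i^2$. This is $O_P(p/n)$ by assumption 2, using the Cauchy–Schwarz and Jensen inequalities in the second case.

Let $\hat b$ be a unit leading eigenvector. The equation $e_1^T\hat\Psi\hat b=\hat\theta e_1^T\hat\Sigma\hat b$ now gives $(\lambda_1-\hat\theta)e_1^T\hat b=o_P(1)$. By assumption 3, $e_1^T\hat b\to0$ in probability. Finally, $\|\hat\Pi-\Pi\|_F^2=2\{1-(e_1^T\hat b)^2\}$. $\square$

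### A.3 Proof of Theorem 1

*Part (a).* With $s=q/2$, Lemma A.1 reads

$$\Big\|\sum_{i\le N}Z_i\Big\|_{q/2}\le CN^\gamma\Big(\frac1N\sum_iE|Z_i|^{q/2}\Big)^{2/q}.\tag{A.7}$$

This gives $\|T_0\|_{q/2}\le C\rho_m^2n^{\gamma-1}$. Lemma A.1 with $s=q$ gives $\|\bar x\bar x^T\|_{q/2}\le C\rho^2/n$.

For $T_1$, put

$$Z_h=\sum_j\tilde m_{hj}\varepsilon_{hj}^T,\qquad a_h=\frac1c\sum_j|m_{hj}|^q,\qquad b_h=\frac1c\sum_jE_u|\varepsilon_{hj}|^q.$$

Since $|\tilde m_{hj}|^q\le2a_h$, Lemma A.1 gives $E_u\|Z_h\|_F^q\le Cc^{q/2}a_hb_h$. Hence $E_u\|Z_h\|_F^{q/2}\le Cc^{q/4}(a_hb_h)^{1/2}$. By the Cauchy–Schwarz inequality and (A.1),

$$H^{-1}\sum_hE(a_hb_h)^{1/2}\le(2\rho_m\rho)^{q/2}.$$

Applying (A.7) to the $Z_h$ under $E_u$, and then taking expectations, we obtain

$$\|T_1\|_{q/2}\le C\rho_m\rho\sqrt c\,H^\gamma/n.\tag{A.8}$$

For $T_2$, note that $\|\xi_h\eta_h^TV\|_F=|\xi_h|\,|V^T\eta_h|$ for any fixed matrix $V$. Use (A.4) and (A.7), followed by the Cauchy–Schwarz inequality, (A.5), and (A.1). This gives

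$$\|T_2V\|_{q/2}\le C\rho\,\|V^Tx\|_q\,H^\gamma/n.\tag{A.9}$$

Taking $V=I_p$ and using (A.3) proves (a).

*Part (b).* Write $M_i=M(y_i)$. By (B),

$$\operatorname{tr}D_n=\frac1{n(c-1)}\sum_h\sum_{j<l}|m_{hj}-m_{hl}|^2\le\frac1{n(c-1)}\sum_h\sum_{j<l}|M_{hj}-M_{hl}|.\tag{A.10}$$

Clip $M$ at $\pm\tau$. Because $M$ is monotone, the ranges of the clipped values over the slices sum to at most $2\tau$. With $\bar M=(n^{-1}\sum|M_i|^{q/2})^{2/q}$, it follows that

$$\operatorname{tr}D_n\le\frac\tau H+\frac1n\sum_i(|M_i|-\tau)_+\le\frac\tau H+\tau^{1-q/2}\bar M^{q/2}.$$

This holds for every sample and every $\tau>0$. Choose $\tau=\bar MH^{2/q}$; if $\bar M=0$, then $D_n=0$. Since $D_n$ is positive semidefinite,

$$E\|D_n\|_F\le E\operatorname{tr}D_n\le2L^2H^{2/q-1}=2L^2H^{2/q}c/n.\tag{A.11}$$

If $y'$ is an independent copy of $y$, then $\rho_m^2\le\|m(y)-m(y')\|_q^2\le2L^2$. The bound in (a) is therefore at most

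$$CL^2\{n^{\gamma-1}+(\sqrt{cd}+d)H^\gamma/n\}.$$

For $q\le4$, the expression in braces is at most $CH^{2/q}(c+d)/n$. For $q>4$, it is at most $2\sqrt{d/n}+d\sqrt H/n$. Together with (A.11), this proves (b).

*Part (c).* For $q\le4$ we have $\mathcal E_F\le2\mathcal E_{\rm op}$, so (b) suffices. For $q>4$, bound $T_2$ by Lemma A.4 with $\nu=q$, and note that $\sqrt{dH}/n\le\sqrt{d/n}$. Keep the preceding bounds for the other terms. This gives

$$E\|\hat\Psi-\Psi\|_{\rm op}\le E\|T_2\|_{\rm op}+CL^2\left(\sqrt{d/n}+d/n+H^{2/q-1}\right)\le CL^2\mathcal E_{\rm op}.\tag{A.12}$$

$\square$

### A.4 Proof of Corollary 1

Take $q=l$, so that $\rho_m^2\le\rho^2=O(p)$ and $\gamma=1/2$. Theorem 1(a) and Lemma A.1 show that the $L^{l/2}$ norms of $\hat\Psi-\Psi+D_n$ and $\hat\Sigma-\Sigma$ are $O(pn^{-1/2})$. Markov's inequality gives the rate in probability for these two matrices. The almost sure rate follows from the Borel–Cantelli lemma, because $\sum n^{-1}(\log n)^{-l/2}<\infty$.

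Let $V_n=\sum_i|m(y_{(i+1)})-m(y_{(i)})|$. Lemma A.1 of Zhu, Miao, and Peng (2006) states that, under their conditions, $V_n=o(n^r\sqrt p)$ almost surely. The equality in (A.10) then gives $\operatorname{tr}D_n\le V_n^2/(2H)=o(pn^{-1/2})$ almost surely. Finally, $\hat\Lambda-\Lambda=(\hat\Sigma-\Sigma)-(\hat\Psi-\Psi)$. $\square$

### A.5 Proof of Theorem 2

The upper bounds in (a) are Theorem 1. If $c=p$, then $\mathcal E_F\le2H^{-1/2}+2H^{2/q-1}$. Since $\lfloor n/p\rfloor\ge n/(2p)$, this gives the upper bound in (b). Lower bounds in operator norm also hold in Frobenius norm.

*The minimax lower bound.* We use Assouad's method. Let $p/n\le\pi\le1$, and take $y$ uniform on $(0,1)$ and $g\sim N(0,I_p)$, independent. Put

$$S=1(y>1-\pi/2)-1(y\le\pi/2),\qquad x=\pi^{-1/q}(S\theta+|S|g).$$

Here $\theta=(1,\alpha\sigma_2,\dots,\alpha\sigma_p)^T$, with $\sigma_k=\pm1$ and $\alpha^2=1/(4n\pi)$. Then $|\theta|^2\le5/4$, and the distribution belongs to $\mathcal P$, with $M=2|\theta|^2\pi^{-2/q}S$. Also $\Psi=\pi^{1-2/q}\theta\theta^T$.

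Changing one sign gives a Kullback–Leibler divergence of $2n\pi\alpha^2=1/2$ between the sample distributions. Their total variation distance is thus at most $1/2$. For any estimator and each $k\ge2$, the average over the signs of $E|\tilde\Psi_{k1}-\Psi_{k1}|$ is therefore at least $\pi^{1-2/q}\alpha/2$.

Since $\|A\|_{\rm op}\ge(p-1)^{-1/2}\sum_{k\ge2}|A_{k1}|$ for any matrix $A$, the minimax risk is at least

$$\tfrac14\pi^{1/2-2/q}\sqrt{(p-1)/n}.$$

The choices $\pi=1$ and $\pi=p/n$ prove (b).

Let $\mathcal R=\sup_{\mathcal P}E\|\hat\Psi-\Psi\|_{\rm op}$. We have just shown that

$$\mathcal R\gtrsim\sqrt{p/n}\ge p/n.\tag{A.13}$$

*The term $H^{2/q}c/n$.* Use Example 1 with $\pi=1/(4H)$ and $a=\pi^{-1/q}$. By (A.3), $E\hat\Psi-\Psi=-ED_n-\Sigma/n$, so $\mathcal R\ge E(D_n)_{11}$.

The count $N=\sum J_i$ is binomial with mean $c/4$, and $m_1$ jumps by at least $4a/5$ at $1-\pi$. The last slice alone gives

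$$(D_n)_{11}\ge\frac{(4a/5)^2N(c-N)}{n(c-1)},$$

which is trivially true when $N>c$. Moreover, $EN(c-N)\ge(c/4)(c-1-c/4)\ge c(c-1)/8$. Thus $\mathcal R\ge(2/25)H^{2/q-1}$.

*The term $H^{2/q}p/n$.* If $p=2$ or $H<8$, this follows from the preceding bounds. Assume that $p\ge3$ and $H\ge8$.

Let $g_1,\dots,g_c$ be independent standard normal vectors in $\mathbb R^{p'}$. The $c\times c$ matrix with zero diagonal and ones elsewhere has eigenvalues $c-1,-1,\dots,-1$. By rotation invariance, $\sum_{j\ne l}g_jg_l^T$ is therefore distributed as $(c-1)g_1g_1^T-\sum_{j\ge2}g_jg_j^T$. Evaluating this quadratic form at $g_1/|g_1|$ gives

$$E\Big\|\sum_{j\ne l}g_jg_l^T\Big\|_{\rm op}\ge(c-1)(p'-1).\tag{A.14}$$

Use Example 1 with $\pi=2/H$ and $a=1$. By Chebyshev's inequality, $\sum J_i\ge c$ with probability at least $1/2$. On that event, all members of the last slice have the same value of $R$, with $R^2\ge\pi^{-2/q}/4$.

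Consider the lower right $(p-1)\times(p-1)$ block of (A.2); the corresponding block of $\Psi$ is 0. Given the responses, the contributions of the slices are independent and centered. Jensen's inequality allows us to keep only the last one. By (A.14),

$$\mathcal R\ge\frac{(H/2)^{2/q}(p-2)}{8n}-\frac pn .$$

Combining this with (A.13) gives $\mathcal R\gtrsim H^{2/q}p/n$.

*The term $p\sqrt H/n$.* Let $x\sim N(0,I_p)$ be independent of $y$. The matrices $Z_h=\sum_{j\ne l}x_{hj}x_{hl}^T$ are iid and centered. Lemma A.1 with $s=1$, Jensen's inequality, and (A.14) give

$$E\Big\|\sum_hZ_h\Big\|_F\gtrsim E\Big(\sum_h\|Z_h\|_F^2\Big)^{1/2}\ge\sqrt H\,E\|Z_1\|_F\ge\sqrt H(c-1)(p-1).$$

By (A.2), $E\|\hat\Psi-\Psi\|_F+p/n\gtrsim p\sqrt H/n$. An appeal to (A.13) completes the proof. $\square$

### A.6 Proof of Theorem 3

*Part (a).* Theorem 1(c) gives

$$\|\hat\Psi-\Psi\|_{\rm op}=o_P(1).\tag{A.15}$$

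The assumption $pH^{2/q}/n\to0$ is used only here. Lemma A.1 gives $\|\Pi\hat\Sigma\Pi-\Pi\|_F=o_P(1)$, because $K$ is fixed.

Let the columns of $\hat B$ be the $K$ leading eigenvectors, normalized so that $\hat B^T\hat\Sigma\hat B=I_K$. Then $\hat B$ maximizes $\operatorname{tr}(B^T\hat\Psi B)$ under this constraint. Comparison with a normalized basis of the range of $\Pi$ shows that the maximum is at least $\operatorname{tr}\Psi-o_P(1)$.

By Lemma A.5, $\hat B\hat B^T\preceq\{1+o_P(1)\}\hat\Pi$. The maximum is therefore at most $\operatorname{tr}(\hat\Pi\Psi)+o_P(1)$. Consequently,

$$\tfrac\lambda2\|\hat\Pi-\Pi\|_F^2\le\operatorname{tr}\{(I_p-\hat\Pi)\Psi\}=o_P(1).$$

Now let $q\ge4$, and put $Q=I_p-\Pi$. Since $Qm(y)=0$ almost surely, (A.3) gives

$$Q\hat\Psi\Pi=Q(T_1^T+T_2-\bar x\bar x^T)\Pi.$$

Use (A.8), and (A.9) with $V=\Pi$. Also use $E|x|^2|\Pi x|^2\le L^4pK$. These yield

$$\|Q\hat\Psi\Pi\|_F+\|Q\hat\Sigma\Pi\|_F=O_P(\sqrt{p/n}).$$

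Let $b$ be a column of $\hat B$, with eigenvalue $\theta$. By the Courant–Fischer formula and Lemma A.5, $\lambda/2\le\theta\le1$ and $|b|\le2$ with probability tending to 1. Multiplying $\hat\Psi b=\theta\hat\Sigma b$ on the left by $(Qb)^T$ gives

$$\theta|\hat\Sigma^{1/2}Qb|^2-(Qb)^T(\hat\Psi-\Psi)Qb=(Qb)^T(\hat\Psi-\theta\hat\Sigma)\Pi b.$$

By (A.15) and Lemma A.5, the left side is at least $\{\lambda/2-o_P(1)\}|\hat\Sigma^{1/2}Qb|^2$. The right side is at most $O_P(\sqrt{p/n})|\hat\Sigma^{1/2}Qb|$. Hence $\|\hat\Sigma^{1/2}Q\hat B\|_F$ and $\|Q\hat B\|_F$ are both $O_P(\sqrt{p/n})$.

It follows that $\hat B^T\Pi\hat\Sigma\Pi\hat B\to I_K$, and then $\hat B^T\Pi\hat B\to I_K$, in probability. So the smallest singular value $s_{\min}(\hat B)$ is at least $1-o_P(1)$. Therefore

$$\|\hat\Pi-\Pi\|_F=\sqrt2\,\|Q\hat\Pi\|_F\le\sqrt2\,\|Q\hat B\|_F/s_{\min}(\hat B)=O_P(\sqrt{p/n}).$$

*Part (b).* Put $\omega=(pH^{2/q}/n)^{1/2}$. Then $\omega\to\infty$, and $\omega\le H^{1/q}$ for large $n$. Hence $H\to\infty$ and $\omega/H\to0$.

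Use Example 1 with $a=1$ and $\pi=\omega/H$, so that $|x_1|\le12$. The count $\sum J_i$ is binomial with mean $\omega c$, and it is at least $c$ with probability tending to 1. On that event,

$$\frac p{n\kappa_n}\ge\frac{p\,\pi^{-2/q}}{4n}=\frac{\omega^{2-2/q}}4\to\infty .$$

Lemma A.6 applies. $\square$

### A.7 Proof of Theorem 4

Constants here may depend on $\nu$. Fix $q\in(4,\nu)$. We have $\Sigma=I_p$ and $m(y)=m_1(y)e_1$. The function $m_1$ is nondecreasing, because the normal location family has a monotone likelihood ratio. The number $\lambda_1=\operatorname{var}\{m_1(y)\}$ lies in $(0,1)$ and does not depend on $p$. By Remark 1, condition (D) holds.

The first coordinate of $\varepsilon$ is $E(e|y)-e$, which has all moments. The other coordinates are $Rg_2,\dots,Rg_p$. Since $\Pr(R>t)\le Ct^{-\nu}$, conditioning on $g$ shows that $\Pr(|\varepsilon|>t\sqrt p)\le Ct^{-\nu}$.

Suppose that $H\to\infty$ and $pH^{2/\nu}/n\to0$. Lemma A.4 with this $\nu$, together with the first inequality in (A.12), gives (A.15). The proof of Theorem 3(a) then gives the rate $\sqrt{p/n}$.

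Suppose instead that $pH^{2/\nu}/n\to\infty$, so that $H\to\infty$. By Lemma A.6, it suffices to show that $\kappa_n=O_P(H^{-2/\nu})$. For $t\ge1$ we have $\Pr(y>t)\ge\frac12\Pr(x_1>t)\ge t^{-\nu}/C$. Also,

$$E\{R^{-2}1(y>t)\}\le\frac4{t^2}E\{g_1^21(R|g_1|>t/2)\}+E(R^{-2})\Pr(e>t/2)\le Ct^{-\nu-2}.$$

Take $t=\alpha H^{1/\nu}$, with $\alpha>0$ small and fixed. The number of responses exceeding $t$ is binomial with mean at least $c\alpha^{-\nu}/C$. By Chebyshev's inequality, it is at least $c$ with probability at least $1-C\alpha^\nu$. On that event,

$$\kappa_n\le c^{-1}\sum_iR_i^{-2}1(y_i>t).$$

The right side has expectation at most $C\alpha^{-\nu-2}H^{-2/\nu}$. Since $\alpha$ can be taken arbitrarily small, $\kappa_n=O_P(H^{-2/\nu})$. $\square$

## REFERENCES

Abdalla, P., and Zhivotovskiy, N. (2024), "Covariance Estimation: Optimal Dimension-Free Guarantees for Adversarial Corruption and Heavy Tails," *Journal of the European Mathematical Society*, published online. Theorem numbering follows arXiv:2205.08494.

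Chen, X., Zhang, J., and Zhou, W. (2022), "High-Dimensional Elliptical Sliced Inverse Regression in Non-Gaussian Distributions," *Journal of Business & Economic Statistics*, 40; arXiv:1801.01950.

Cook, R. D. (1998), *Regression Graphics*, New York: Wiley.

Hsing, T., and Carroll, R. J. (1992), "An Asymptotic Theory for Sliced Inverse Regression," *The Annals of Statistics*, 20, 1040–1061.

Huang, D., Tian, S., and Lin, Q. (2023), "On the Structural Dimension of Sliced Inverse Regression," arXiv:2305.04340.

Ledoux, M., and Talagrand, M. (1991), *Probability in Banach Spaces*, Berlin: Springer.

Li, K. C. (1991), "Sliced Inverse Regression for Dimension Reduction," *Journal of the American Statistical Association*, 86, 316–342.

Lin, Q., Li, X., Huang, D., and Liu, J. S. (2021), "On the Optimality of Sliced Inverse Regression in High Dimensions," *The Annals of Statistics*, 49, 1–20.

Lin, Q., Zhao, Z., and Liu, J. S. (2018), "On Consistency and Sparsity for Sliced Inverse Regression in High Dimensions," *The Annals of Statistics*, 46, 580–610.

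Liu, J., Zhang, Y., and Li, J. (2026), "Sufficient Dimension Reduction via Inverse Conditional Mean or Variance Independence," arXiv:2605.07362.

Srivastava, N., and Vershynin, R. (2013), "Covariance Estimation for Distributions With $2+\varepsilon$ Moments," *The Annals of Probability*, 41, 3081–3111.

Tikhomirov, K. (2018), "Sample Covariance Matrices of Heavy-Tailed Distributions," *International Mathematics Research Notices*, 2018, 6254–6289.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge: Cambridge University Press.

Wang, C., Yu, Z., and Zhu, L. P. (2021), "On Cumulative Slicing Estimation for High Dimensional Data," *Statistica Sinica*, 31, 223–242.

Zhu, L. X., Miao, B., and Peng, H. (2006), "On Sliced Inverse Regression With High-Dimensional Covariates," *Journal of the American Statistical Association*, 101, 630–643.

Zhu, L. X., and Ng, K. W. (1995), "Asymptotics of Sliced Inverse Regression," *Statistica Sinica*, 5, 727–736.
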